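# Topological classification of integral functionals on separable spaces $L_1(\Omega,E)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify, up to a homeomorphism of the domain, the continuous integral functionals on a separable space $L_1(\Omega,E)$ over an atomless measure, and on its closed decomposable subsets. The invariants are the infimum, the supremum, and one of four types of attainment at each of them. In particular, a nonconstant functional of this kind on the whole space becomes convex after a homeomorphic change of variables if and only if it is unbounded above. We also show that a continuous integral map into $\mathbb R^m$ is a trivial $\ell_2$-bundle over the relative interior of its range. On the whole space, the limiting subdifferential identifies exactly the points near which such a map is topologically a projection.

*Keywords:* Integral functional; Limiting subdifferential; Topological conjugacy; Decomposable set; Lyapunov's theorem

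## 1. Introduction

Let $(\Omega,\mathcal A,\mu)$ be a complete, $\sigma$-finite, atomless measure space and $E$ a separable Banach space. We study the functionals
$$F(u)=\int_\Omega f\big(\omega,u(\omega)\big)\,d\mu,\qquad u\in L_1(\Omega,E).\tag{1.1}$$
Using a theorem of Giner [6], Chieu [4] proved that the limiting, Fréchet and Fenchel subdifferentials of a finite-valued $F$ agree, although $F$ need not be convex. See [7] for later developments.

This suggests that $F$ may be a convex function written in unsuitable coordinates. Is $F\circ H$ convex for some homeomorphism $H$? More generally, which features of $F$ survive every change of variables, and does the limiting subdifferential detect the singular points?

The closest earlier results known to us concern the domain, or the existence of selections. Fryszkowski [5] and Bressan and Colombo [3] showed that decomposability can replace convexity in selection and extension theorems. Bessaga and Pełczyński [1] and Niemiec [13] identified spaces of measurable functions topologically with Hilbert spaces. Samet [15,16] proved that atomless vector measures are open maps and constructed continuous selections for them. Toruńczyk and West [17] developed general recognition criteria for bundles with infinite-dimensional fibres, which we do not use.

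We answer the questions above when $F$ is continuous and $L_1(\Omega,E)$ is separable. No smoothness, coercivity, or existence or uniqueness of minimizers is assumed. Theorem 3.2 linearizes finitely many functionals simultaneously away from the singular points. Theorem 3.3 is the complete classification, and Theorem 3.4 settles the question of convexity. As corollaries, we treat lower semicontinuous integrands and show that an atomless vector measure with separable measure algebra is determined topologically by its range.

The proof assigns coordinates to a point by following a nested sequence of slices and recording how quickly they shrink. This idea goes back to Keller and Kadets; see [2,8]. Our slices are Apollonian spheres, and their size is their diameter, which Lyapunov's theorem makes quasiconcave. An additional penalty term deals with minimizing sequences that stay away from the set of minimizers.

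Section 2 collects the tools, and Section 3 contains the results.

## 2. Preliminaries

Throughout, $X:=L_1(\Omega,E)$ is **nonzero and separable**. For $u,v\in X$ and $A\in\mathcal A$, put $[u,v]_A:=\chi_{\Omega\setminus A}u+\chi_Av$. A set is *decomposable* if it is stable under these operations. The letter $D$ denotes a closed decomposable subset of $X$ with more than one point.

An *integral map* $\Phi:D\to\mathbb R^m$ is a map of the form (1.1) whose integrand is $\mathcal A\otimes\mathcal B(E)$-measurable and integrable along every $u\in D$. For $m=1$ we speak of an *integral functional*. Constants and the functions $\|\cdot-q\|$, $q\in X$, are examples. Two maps $F,G$ are *conjugate* if $F=G\circ H$ for a homeomorphism $H$ between their domains.

We write $\partial$, $\hat\partial$ and $\partial^{Fen}$ for the limiting, Fréchet and Fenchel subdifferentials [12]. We need only the following fact about them.

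**Theorem 2.1.** (See [4, Theorem 3.2].) *Every integral functional $F:X\to\mathbb R$ satisfies $\partial F=\hat\partial F=\partial^{Fen}F$. In particular, $0\in\partial F(x)$ if and only if $x$ minimizes $F$.*

Lyapunov's theorem [10] states that, for $g\in L_1(\Omega,\mathbb R^d)$, the set $\{\int_Ag\,d\mu\mid A\in\mathcal A\}$ is compact and equals $\{\int\theta g\,d\mu\mid 0\le\theta\le1\}$. Hence, given $u,v\in D$, $t\in[0,1]$ and a finite list of integral functionals, there is a set $A$ such that
$$G([u,v]_A)=(1-t)G(u)+tG(v)$$
for every $G$ on the list. We call $[u,v]_A$ a *$t$-mixture* of $u$ and $v$. The list is understood to contain $\|\cdot-u\|$ and the functionals occurring in the argument at hand. Mixtures of finitely many points with prescribed weights are obtained by iteration. Note also that, for every $A$,
$$G([u,v]_A)+G([v,u]_A)=G(u)+G(v).\tag{2.1}$$

A *slice* is a nonempty set $\{u\in D\mid\Psi(u)\in C\}$, where $\Psi$ is a continuous integral map and $C$ is closed and convex. Slices are closed, and mixtures of points of a slice can be taken in that slice.

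Let $\mathbb S$ be the unit sphere of $\ell_2$. By Klee's theorem [9], $\mathbb S$ is homeomorphic to $\ell_2$. We also use the following case of Michael's finite-dimensional selection theorem, in which $\mathbb B^j$ is the closed unit ball of $\mathbb R^j$.

**Theorem 2.2.** (See [11, Theorem 1.2].) *Let $P\subset\mathbb R^d$, and let $S:P\rightrightarrows X$ be lower semicontinuous (l.s.c.) with nonempty closed values. Suppose that, for all $a\in P$, $j\ge1$ and open balls $O\subset X$, every continuous map $\partial\mathbb B^j\to S(a)\cap O$ extends continuously to a map $\mathbb B^j\to S(a)\cap O$. Then $S$ has a continuous selection.*

Part (b) of the next lemma adapts Robinson's argument for convex multifunctions [14].

**Lemma 2.3.** *Let $S$ be a slice and $\Psi$ a continuous integral map on $D$.*

(a) *The set $\Psi(S)$ is convex. The function $c\mapsto\operatorname{diam}(S\cap\Psi^{-1}(c))\in[0,\infty]$ is concave on it and has supremum $\operatorname{diam}S$.*

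(b) *If $p$ is in the relative interior of $\Psi(D)$, there are $\varepsilon,L>0$ such that*
$$\operatorname{dist}\big(u,\Psi^{-1}(p')\big)\le\varepsilon^{-1}(\|u\|+L)\,|\Psi(u)-p'|$$
*for all $u\in D$ and all $p'\in\Psi(D)$ with $|p'-p|\le\varepsilon$.*

**Proof.** (a) Convexity follows by mixing. Let $u,u'\in S\cap\Psi^{-1}(c)$ and $v,v'\in S\cap\Psi^{-1}(c')$. We can choose one set $A$ for which $[u,v]_A$ and $[u',v']_A$ are $t$-mixtures in $S$ at mutual distance $(1-t)\|u-u'\|+t\|v-v'\|$. This gives concavity. For $t=1/2$ and arbitrary $u,v\in S$, the mixtures $[u,v]_A$ and $[v,u]_A$ lie in the same fibre, at distance $\|u-v\|$. This gives the supremum.

(b) Take a simplex in $\Psi(D)$ containing the closed relative $2\varepsilon$-ball about $p$. Mixing preimages of its vertices shows that each of its points has a preimage of norm at most some $L$. If $r:=|\Psi(u)-p'|>0$, let $v$ be such a preimage of $p'+\varepsilon(p'-\Psi(u))/r$. An $r/(r+\varepsilon)$-mixture of $u$ and $v$ lies in $\Psi^{-1}(p')$ and gives the estimate. □

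**Lemma 2.4.** *If $P\subset\mathbb R^d$, every l.s.c. mapping $P\rightrightarrows D$ whose values are slices has a continuous selection.*

**Proof.** A compact subset of an open ball lies in a smaller closed ball, and a nonempty intersection of a slice with a closed ball is a slice. By Theorem 2.2, it therefore suffices to extend a continuous map $\gamma:\partial\mathbb B^j\to S$, where $S$ is a slice, to $\mathbb B^j$.

Take a locally finite triangulation of the open ball whose mesh tends to zero at the boundary. Give each vertex the value of $\gamma$ at a nearest boundary point. Then treat the simplices $\sigma$ in order of increasing dimension. Assign to the barycentre $b_\sigma$ a mixture in $S$, with equal weights, of the values at the vertices of $\sigma$. Put on the list the distances to the values at the barycentres of proper faces of $\sigma$ and at the vertices of all simplices containing $\sigma$.

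Let $|\sigma|$ be the number of vertices of $\sigma$, and $d_\sigma$ the diameter of the set of their values. For a proper face $\sigma'$ of $\sigma$, summing over vertices gives
$$\|\gamma(b_\sigma)-\gamma(b_{\sigma'})\|=\frac1{|\sigma||\sigma'|}\sum_{v\in\sigma,\ w\in\sigma'}\|\gamma(v)-\gamma(w)\|\le\frac j{j+1}\,d_\sigma,$$
because $|\sigma'|$ of the terms vanish.

Repeat the construction on successive barycentric subdivisions, and let $\gamma_l$ be the piecewise affine interpolant on the $l$th one. On an original simplex $\sigma$, both $\|\gamma_{l+1}-\gamma_l\|$ and $\operatorname{dist}(\gamma_l,S)$ are at most $(j/(j+1))^ld_\sigma$. Thus $\gamma_l$ converges locally uniformly to a continuous $S$-valued map, which is within $(j+1)d_\sigma$ of $\gamma_0$ on $\sigma$. Since $d_\sigma\to0$ at the boundary, this map extends $\gamma$ continuously. □

**Lemma 2.5.** *Let $S:P\rightrightarrows D$ be l.s.c. with slices as values. Let $g:P\times D\to\mathbb R$ be continuous, with each $g(a,\cdot)$ an integral functional.*

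(a) *If each $g(a,\cdot)$ takes a negative value on $S(a)$, then $a\mapsto S(a)\cap\{g(a,\cdot)\le0\}$ is l.s.c. with slices as values.*

(b) *If each $g(a,\cdot)$ takes both signs on $S(a)$, the same holds for $a\mapsto S(a)\cap\{g(a,\cdot)=0\}$.*

**Proof.** Let $a_k\to a$, and let $u,v\in S(a)$ satisfy $g(a,u)\le0$ and $g(a,v)<0$. Choose $u_k,v_k\in S(a_k)$ converging to $u,v$. Whenever $g(a_k,u_k)>0$, replace $u_k$ by its $t_k$-mixture with $v_k$, where
$$t_k=\frac{g(a_k,u_k)}{g(a_k,u_k)-g(a_k,v_k)}\to0.$$
The new points are zeros of $g(a_k,\cdot)$ and still converge to $u$. This proves (a). In (b), the values are nonempty by mixing, and negative values of $g(a_k,u_k)$ are corrected in the same way. □

## 3. Main results

All the results below rest on the following construction.

**Proposition 3.1.** *Let $\Phi:D\to\mathbb R^m$ be a continuous integral map, and let $B\subset\Phi(D)$ be a nonempty set over which no fibre is a singleton. Assume one of the following:*

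(H1) *whenever $p_k,p_k'\in B$ converge to the same point of $B$ and $u_k\in\Phi^{-1}(p_k)$ is bounded, $\operatorname{dist}(u_k,\Phi^{-1}(p_k'))\to0$;*

(H2) *$m=1$, $\min\Phi=0$ and $B=[0,\sup\Phi)$.*

*Then there is a map $\xi$ such that $(\Phi,\xi):\Phi^{-1}(B)\to B\times\mathbb S$ is a homeomorphism.*

*Under (H1), if $y,z$ are continuous selections of $\Phi^{-1}$ on $B$ that differ at every point, the first coordinate of $\xi$ can be taken to be*
$$\xi_1(u)=\frac{\|u-y(p)\|-\|u-z(p)\|}{\|u-y(p)\|+\|u-z(p)\|},\qquad p=\Phi(u).\tag{3.1}$$

**Proof.** Under (H1), put $B_n:=B$ and $N:=0$.

Under (H2), choose positive $\varepsilon_n\in B$ decreasing to $0$, and put $B_n:=B\setminus(0,\varepsilon_n)$. By (2.1), the closed set $D_0:=\Phi^{-1}(0)$ is decomposable. With $(x_j)$ dense in $D_0$, define
$$\delta(\omega,e):=\inf_j\|e-x_j(\omega)\|,\qquad N(u,v):=\int_\Omega\big|\delta(\omega,u(\omega))-\delta(\omega,v(\omega))\big|\,d\mu.$$
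Then $N$ is a pseudometric and $N(u,v)\le\|u-v\|$. Decomposability and monotone convergence give $\int\delta(\omega,u(\omega))\,d\mu=\operatorname{dist}(u,D_0)$. Hence
$$N(u,v)=\operatorname{dist}(u,D_0)\quad\text{for }v\in D_0.\tag{3.2}$$

In both cases the sets $B_n$ are closed in $B$, increase to $B$, and satisfy (H1); under (H2) this follows from Lemma 2.3(b). Moreover, $S_0:=\Phi^{-1}$ is l.s.c. on $B$. At the endpoint in (H2), this is seen by mixing a minimizer with a fixed point of positive value.

*Step 1: successive slices.* Let $P_n:=B\times(0,1)^n$. Suppose that $S_{n-1}$ is l.s.c. on $P_{n-1}$ and that its values are slices with more than one point. Take continuous selections $y_n,z_n$ of $S_{n-1}$ that differ at every point, and continuous functions $\alpha_n:P_{n-1}\to(0,1)$ and $M_n:P_{n-1}\to[0,\infty)$. They will be specified in Step 2. Evaluating them at $a\in P_{n-1}$, put
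$$\begin{aligned}Y_n(a,u)&:=\|u-y_n\|+\alpha_nM_nN(u,y_n),\\ Z_n(a,u)&:=\|u-z_n\|+(1-\alpha_n)M_nN(u,z_n),\\ S_n(a,s)&:=\{u\in S_{n-1}(a)\mid(1-s)Y_n(a,u)=sZ_n(a,u)\},\qquad0\le s\le1.\end{aligned}$$
Write $h_n:=\min\{1,\operatorname{diam}S_n\}$ for $n\ge0$. The following four properties hold for any choice of the data.

(a) *The slices $S_n(a,s)$ partition $S_{n-1}(a)$, and $S_n$ is l.s.c. on $P_n$. If $(a_k,s_k)\to(a,0)$ and $u_k\in S_n(a_k,s_k)$, then $u_k\to y_n(a)$. The same holds at $s=1$ with $z_n(a)$.*

Nonemptiness and lower semicontinuity follow from Lemma 2.5(b). The assertion at $s=0$ follows from
$$(1-s)\|u-y_n\|\le s(1+M_n)\big(\|u-y_n\|+\|y_n-z_n\|\big),\qquad u\in S_n(a,s),$$
and the one at $s=1$ is symmetric.

(b) *The function $h_n(a,\cdot)$ is quasiconcave, vanishes exactly at $0$ and $1$, and has supremum $h_{n-1}(a)$.*

Let $d(c)$ be the diameter of the fibre of $(Y_n,Z_n)(a,\cdot)$ in $S_{n-1}(a)$ over $c=(c_1,c_2)$. By Lemma 2.3(a), $d$ is concave, its supremum is $\operatorname{diam}S_{n-1}(a)$, and
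$$\operatorname{diam}S_n(a,s)=\sup\{d(c)\mid c_1/(c_1+c_2)=s\}.$$
The ratio maps each convex set $\{d>r\}$ onto an interval, which proves quasiconcavity. For positivity on $(0,1)$, join a point where $d>0$ by segments to the images of $y_n$ and $z_n$.

(c) *Let $a_k\to a=(p,s_1,\dots,s_n)$ in $P_n$, and let $u_k\in S_n(a_k)$ be bounded. If $\operatorname{dist}(u_k,S_0(p))\to0$, then $\operatorname{dist}(u_k,S_n(a))\to0$.*

Write $a=(a',s)$. By induction there are $u_k'\in S_{n-1}(a')$ with $\|u_k-u_k'\|\to0$. The functional $g=(1-s)Y_n(a',\cdot)-sZ_n(a',\cdot)$ satisfies $g(u_k')\to0$ and $g(y_n(a'))<0<g(z_n(a'))$. Mixing $u_k'$ with one of these two points, with weight tending to zero, produces a point of $S_n(a)$.

(d) *For all $j$ and $q\in X$, the functions $h_n$ and $\operatorname{dist}(q,S_n(\cdot))$ are continuous on $B_j\times(0,1)^n$. For $n\ge1$, $h_n$ is continuous on $B_j\times(0,1)^{n-1}\times[0,1]$.*

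Since $S_n$ is l.s.c., $h_n$ is lower semicontinuous and the distance is upper semicontinuous on all of $P_n$. Over $B_j$, property (c) applies to every bounded sequence, so the distance is continuous there. Now let $a_k\to a$ over $B_j$, with $h_n(a)<1$, and fix $u\in S_n(a)$. For large $k$ the slice $S_n(a_k)$ lies within distance $2$ of $u$. Otherwise mixing would give points of these slices at distance exactly $2$ from $u$, contrary to (c). Another use of (c) gives $\limsup h_n(a_k)\le h_n(a)$. The endpoints $s=0,1$ are covered by (a).

*Step 2: choice of the data.* Fix a dense sequence $(q_n)$ in $X$, and let $Q_n:=B_n\times(0,1)^{n-1}$, a closed subset of $P_{n-1}$. There are continuous functions $r,r'$ on $P_{n-1}$ such that
$$\begin{aligned}&r>\operatorname{dist}(q_n,S_{n-1}),&&0<r'<h_{n-1}/2&&\text{on }P_{n-1},\\ &r<\operatorname{dist}(q_n,S_{n-1})+1/n,&&r'>h_{n-1}/4&&\text{on }Q_n.\end{aligned}$$
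Indeed, constants work locally by (d) and its proof, and a partition of unity patches them together. By Lemmas 2.5(a) and 2.4, we can select first $y_n$ with $\|y_n-q_n\|\le r$ and then $z_n$ with $\|z_n-y_n\|\ge r'$. Thus
$$\|y_n-q_n\|\le\operatorname{dist}(q_n,S_{n-1})+1/n,\qquad\|z_n-y_n\|\ge h_{n-1}/4\quad\text{on }Q_n.\tag{3.3}$$

Under (H2) we shall take $M_n=0$ where the base coordinate $p$ is at least $\varepsilon_n$. By (3.2), the terms involving $N$ then vanish on $S_{n-1}(a)$ for every $a\in Q_n$. For such $a$, the function $h_n(a,\cdot)$ is therefore already determined, and we set
$$\tau_n(a,s):=\log\frac{\max_{[0,s]}h_n(a,\cdot)}{\max_{[s,1]}h_n(a,\cdot)}+2^{-n}s.$$
By (b) and (d), $\tau_n$ is continuous, and $\tau_n(a,\cdot)$ is an increasing homeomorphism of $[0,1]$ onto $[-\infty,\infty]$. By (b), the larger of the two maxima is $h_{n-1}(a)$ and the smaller is $h_n(a,s)$. Hence
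$$\Big|\,|\tau_n(a,s)|-\log\frac{h_{n-1}(a)}{h_n(a,s)}\Big|\le2^{-n},\qquad a\in Q_n,\ 0<s<1.\tag{3.4}$$

Under (H2), extend $\tau_n$ to $P_{n-1}\times[0,1]$ by affine interpolation in $p\in[0,\varepsilon_n]$. It remains continuous and an increasing homeomorphism in $s$, so its inverse in $s$ is jointly continuous.

Let $\alpha_n(a)$ and $\alpha_n^\pm(a)$ be the points where $\tau_n(a,\cdot)$ equals $0$ and $\pm2^{-n}$. Put $M_n:=0$ under (H1), and
$$M_n:=\frac{n\,(1-p/\varepsilon_n)_+}{\min_\pm|\alpha_n^\pm-\alpha_n|}$$
under (H2). In the latter case, when $p=0$,
$$|s-\alpha_n(a)|\le n/M_n(a)\quad\Longrightarrow\quad|\tau_n(a,s)|\le2^{-n}.\tag{3.5}$$

*Step 3: the coordinates.* For $u\in\Phi^{-1}(B)$, put $a_0(u):=\Phi(u)$ and
$$s_n(u):=\frac{Y_n}{Y_n+Z_n}\big(a_{n-1}(u),u\big),\qquad a_n(u):=\big(a_{n-1}(u),s_n(u)\big),\qquad t_n(u):=\tau_n(a_n(u)).$$
Stop when $s_n(u)\in\{0,1\}$, that is, when $t_n(u)=\pm\infty$. Each of these functions is continuous on the relatively open set where it is defined.

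Conversely, $p,t_1,\dots,t_n$ determine $a_n$ continuously. Since $p\in B_n$ for large $n$, (3.4) shows that for every infinite real sequence $(t_n)$,
$$h_n(a_n)\to0\quad\Longleftrightarrow\quad\sum_n|t_n|=\infty.\tag{3.6}$$

We claim that $h_n(a_n(u))\to0$ whenever the process does not stop. Suppose instead that this nonincreasing sequence stays above $\eta>0$. Along a subsequence with $q_n\to u$, (3.3) gives $y_n\to u$ and $\|z_n-y_n\|\ge\eta/4$, where $y_n,z_n$ are evaluated at $a_{n-1}(u)$. So $\kappa_n:=\|u-y_n\|/\|u-z_n\|\to0$. For large $n$, every $v\in S_n(a_n(u))$ satisfies
$$\|v-y_n\|=\kappa_n\|v-z_n\|\le\kappa_n\|v-y_n\|+(1+\kappa_n)\|u-y_n\|.$$
The diameters therefore tend to zero, a contradiction.

Let $\mathcal T$ consist of the infinite real sequences with $\sum|t_n|=\infty$, together with the finite sequences whose last term is $\pm\infty$ and whose other terms are real. By the claim, (3.6) and Cantor's intersection theorem, $u\mapsto(\Phi(u),(t_n(u)))$ is a bijection onto $B\times\mathcal T$.

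For $t\in\mathcal T$, put $T_0:=0$, $T_n:=|t_1|+\dots+|t_n|$ and
$$\xi_n:=\operatorname{sgn}(t_n)\big(e^{-T_{n-1}}-e^{-T_n}\big)^{1/2},$$
with $\xi_n:=0$ after the last term of a finite sequence. Since $e^{-T_n}=1-\xi_1^2-\dots-\xi_n^2$, this is a bijection of $\mathcal T$ onto $\mathbb S$. Norm convergence on $\mathbb S$ is coordinatewise convergence. Thus $\xi^k\to\xi$ exactly when $t_n^k\to t_n$ for every $n$ for which $t_n$ is defined. It follows that $(\Phi,\xi)$ is a continuous bijection onto $B\times\mathbb S$.

*Step 4: continuity of the inverse.* Let $(\Phi,\xi)(u_k)\to(\Phi,\xi)(u)$, and put $p:=\Phi(u)$. Then $a_n(u_k)\to a_n(u)$ whenever $a_n(u)$ is defined. If the process for $u$ stops, (a) gives $u_k\to u$.

Otherwise, suppose that $\|u_k-u\|\ge R>0$ along a subsequence. For fixed $n$ and large $k$, the slice $S_n(a_n(u_k))$ contains $u_k$ and, by lower semicontinuity, a point at distance less than $R$ from $u$. By mixing, it contains a point at distance exactly $R$. A diagonal choice gives points $v_k$ with
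$$\|v_k-u\|=R,\qquad a_n(v_k)\to a_n(u)\quad\text{for every }n.$$
If $\liminf\operatorname{dist}(v_k,S_0(p))=0$, then (c) gives $\operatorname{diam}S_n(a_n(u))\ge R$ for all $n$, contrary to Step 3. This settles the case (H1), and the case (H2) with $p>0$.

It remains to consider (H2) with $p=0$ and $\operatorname{dist}(v_k,D_0)\ge c>0$. Fix $n$ so large that $h_{n-1}(a_{n-1}(u))<1$ and $n\ge(R+1)/c$. With all data evaluated at $a_{n-1}(v_k)$, we have
$$s_n(v_k)-\alpha_n=\frac{(1-\alpha_n)Y_n-\alpha_nZ_n}{Y_n+Z_n}.$$
The points $y_n,z_n$ converge, as $k\to\infty$, to points of $D_0$ within distance $1$ of $u$. By (3.2), both $N(v_k,y_n)$ and $N(v_k,z_n)$ equal $\operatorname{dist}(v_k,D_0)+o(1)$. These terms cancel in the numerator, whose modulus is thus at most $R+1+o(1)$. The denominator is at least $cM_n-o(1)$. In the limit,
$$|s_n(u)-\alpha_n|\le\frac{R+1}{cM_n}\le\frac n{M_n}\quad\text{at }a_{n-1}(u).$$
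By (3.5), $|t_n(u)|\le2^{-n}$ for all large $n$. This contradicts $\sum|t_n(u)|=\infty$, so $u_k\to u$.

Finally, (3.3) and (3.4) were used only for large $n$. Under (H1) we may therefore take $y_1=y$, $z_1=z$, and choose $\tau_1$ so that $\xi_1=2s_1-1$. This gives (3.1). □

We first describe integral maps away from their singular points.

**Theorem 3.2.** *Let $\Phi:D\to\mathbb R^m$ be a continuous integral map, and let $U$ be the relative interior of the convex set $\Phi(D)$. There is a homeomorphism of $\Phi^{-1}(U)$ onto $U\times\ell_2$ whose first component is $\Phi$.*

*If $D=X$, the following are equivalent for $x\in X$:*

(i) *$0\notin\partial\langle\lambda,\Phi\rangle(x)$ for every $\lambda\in\mathbb R^m\setminus\{0\}$;*

(ii) *$\Phi(x)$ is an interior point of $\Phi(X)$;*

(iii) *$\Phi$ is the first component of a homeomorphism of an open neighbourhood of $x$ onto an open subset of $\mathbb R^m\times\ell_2$.*

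**Proof.** By Lemma 2.3(a), the diameter of the fibres is concave and positive somewhere, hence positive on $U$. By Lemma 2.3(b), $U$ satisfies (H1). Proposition 3.1 and Klee's theorem give the first assertion, and with it (ii) ⇒ (iii). The converse holds because projections are open. By Theorem 2.1, (i) says that no nonzero linear form attains its minimum over the convex set $\Phi(X)$ at $\Phi(x)$. This is equivalent to (ii). □

To include the extreme levels, define the *lower type* of a nonconstant function $F$ as follows:

- **I:** $F$ has no minimizer.
- **II:** $F$ has exactly one minimizer, and every minimizing sequence converges to it.
- **III:** $F$ has exactly one minimizer, and some minimizing sequence does not converge to it.
- **IV:** $F$ has more than one minimizer.

The *upper type* of $F$ is the lower type of $-F$.

**Theorem 3.3.** *Let $F$ and $G$ be nonconstant continuous integral functionals on closed decomposable subsets of two, possibly different, separable $L_1$-spaces as above. They are conjugate if and only if they have the same infimum, supremum, lower type and upper type.*

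**Proof.** These four data are clearly invariant under conjugacy. For the converse, let $p_-<p_+$ be the common infimum and supremum, and put $W:=(p_-,p_+)\times\ell_2$. We claim that the restriction of $F$ to $\{F<p_+\}$ is conjugate to the first coordinate on the following space.

| Lower type | Model |
|---|---|
| I | $W$ |
| II | $W\cup\{(p_-,0)\}$, where the sets $\{p<p_-+\varepsilon\}$ form a base at the added point |
| III | $W\cup\{(p_-,0)\}$, as a subspace of $\mathbb R\times\ell_2$ |
| IV | $[p_-,p_+)\times\ell_2$ |

Types I and II follow from Theorem 3.2 and the definitions. Type IV is Proposition 3.1 under (H2), applied to $F-p_-$.

For type III, let $x$ be the minimizer, and take a minimizing sequence with $\|u_k-x\|\ge c>0$. Two complementary $1/2$-mixtures of $x$ and $u_k$ show that the fibre over $(p_-+F(u_k))/2$ has diameter at least $c$. By concavity, the function
$$r(p):=\tfrac13\min\{c,\operatorname{diam}F^{-1}(p)\}$$
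is positive and continuous on $(p_-,p_+)$, and equals $c/3$ near $p_-$.

As at the start of the proof of Proposition 3.1, $F^{-1}$ is l.s.c. on $[p_-,p_+)$. It has a continuous selection $y$, and necessarily $y(p_-)=x$. Lemmas 2.5(b) and 2.4 give a continuous selection $z$ on $(p_-,p_+)$ with $\|z-y\|=r$.

Apply Proposition 3.1 on $(p_-,p_+)$ with (3.1). If $F(v_k)\to p_-$ and $v_k\ne x$, then $v_k\to x$ exactly when $\xi_1(v_k)\to-1$, that is, when $\xi(v_k)\to(-1,0,0,\dots)$. Identifying $\mathbb S$ with $\ell_2$ so that this point becomes $0$ proves the claim.

Applying the claim to $\pm F$ and $\pm G$, we obtain conjugacies
$$H_-:\{F<p_+\}\to\{G<p_+\},\qquad H_+:\{F>p_-\}\to\{G>p_-\}.$$
Fix $p_0\in(p_-,p_+)$. In the model of $\{F>p_-\}$, the restriction of $H_+^{-1}H_-$ to the level $p_0$ is a homeomorphism $g$ of $\ell_2$. Choose a continuous real function $\theta$ with $\theta(p_0)=0$ and $\theta=1$ near $p_+$. In each of the four models,
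$$J(p,\zeta):=\big(p,\ g(\zeta)-\theta(p)g(0)\big)$$
defines a level-preserving homeomorphism of $\{F\ge p_0\}$. The maps $H_-$ on $\{F\le p_0\}$ and $H_+J$ on $\{F\ge p_0\}$ agree on the common level. Together they form the required conjugacy. □

We can now answer the opening question. Fix a nonzero $e^*\in E^*$, a positive integrable function $w$, and a measurable $\beta:\Omega\to(0,1]$ with essential infimum $0$.

**Theorem 3.4.** *Let $F$ be a nonconstant continuous integral functional on $X$. There is a homeomorphism $H$ of $X$ such that $F\circ H$ is convex if and only if $\sup F=+\infty$. In that case, up to an additive constant, $F$ is conjugate to exactly one of*
$$\int\langle e^*,u\rangle,\qquad\int\Big(\langle e^*,u\rangle+\sqrt{w^2+\langle e^*,u\rangle^2}\Big),\qquad\int\|u\|,\qquad\int\beta\|u\|,\qquad\int\langle e^*,u\rangle_+.$$

**Proof.** A convex function on $X$ that is bounded above is constant. The five functionals are convex, continuous and unbounded above. The first has infimum $-\infty$. The others have infimum $0$ and lower types I, II, III and IV, respectively. Apply Theorem 3.3. □

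**Remark 3.5.** (1) In general $H$ cannot be uniformly continuous. The functional $F(u)=\int_0^1\log(1+|u|)\,dt$ is unbounded above and satisfies $F(u)\le\log(1+\|u\|)$. A uniformly continuous $H$ has at most linear growth, whereas a nonconstant convex function grows at least linearly along some ray.

(2) For $1<p<\infty$, the Mazur map $u(\omega)\mapsto\|u(\omega)\|^{p-1}u(\omega)$ transfers Theorem 3.3 and the first part of Theorem 3.2 to $L_p(\Omega,E)$. The equivalence with (i) does not transfer. On $L_2([0,1],\mathbb R^2)$, the functional $\int(u_1^2-u_2^2)\,dt$ has derivative zero at the origin, yet it is conjugate to a nonzero linear functional.

**Example 3.6.** The functional $F(u)=\int_0^1|\sin\|u(t)\||\,dt$ of [4, Example 3.4] has range $[0,1]$, and both its types are IV. The gluing argument in Theorem 3.3 shows that it is conjugate to the projection $[0,1]\times\ell_2\to[0,1]$. No homeomorphism of $X$ makes it convex. However, $F+x^*$ is conjugate to a linear functional for every nonzero $x^*\in X^*$.

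The functional $G(u)=\int_0^1\min\{1,|u|,|u-1|\}\,dt$ on $L_1[0,1]$ has the same invariants, so it is conjugate to $F$. The bounded minimizing sequence $k\chi_{[0,1/k]}$ has distance $1-1/k$ from the minimizers of $G$. Thus (H1) can fail at an extreme level, which is the reason for the terms involving $N$ in Proposition 3.1.

Continuity can be dropped if one uses the convergence $u\xrightarrow{F}x$ from the definition of the limiting subdifferential, namely $u\to x$ with $F(u)\to F(x)$.

**Corollary 3.7.** *Let $f:\Omega\times E\to(-\infty,+\infty]$ be measurable and lower semicontinuous in $e$, with $f(\omega,e)\ge-w(\omega)-b\|e\|$ for a positive $w\in L_1$ and some $b\ge0$. Suppose that $F$ is nonconstant on $\operatorname{dom}F=\{F<+\infty\}$, and give this set the topology of the convergence $\xrightarrow{F}$. Then the classification of Theorem 3.3 applies to $F|_{\operatorname{dom}F}$.*

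**Proof.** Put $f_n(\omega,e):=\inf_{e'}\{f(\omega,e')+(b+n)\|e-e'\|\}$. These functions are measurable in $\omega$ because $\mu$ is complete. For almost every $\omega$ they are finite, Lipschitz in $e$, and increase to $f$. Where $f$ is finite, define
$$j(\omega,e):=\Big(e,\ f(\omega,e),\ \big(\min\{w(\omega),f(\omega,e)-f_n(\omega,e)\}\big)_n\Big)\in E\times\mathbb R\times c_0.$$

The range of $j(\omega,\cdot)$ is closed. Indeed, a limit point $(e,r,(c_n))$ satisfies $c_n=\min\{w(\omega),r-f_n(\omega,e)\}\to0$, so $r=f(\omega,e)$. Moreover, $e_k\to e$ and $f(\omega,e_k)\to f(\omega,e)$ imply $j(\omega,e_k)\to j(\omega,e)$, since the $c_0$-components are nonincreasing sequences that converge coordinatewise.

Thus $J(u):=j(\cdot,u(\cdot))$ maps $\operatorname{dom}F$ bijectively onto a closed decomposable subset of $L_1(\Omega,E\times\mathbb R\times c_0)$. It turns $F$ into the integral of the second coordinate, and $J^{-1}$ is continuous.

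Let $u_k\xrightarrow{F}u$. Every subsequence has a further subsequence that is dominated and converges almost everywhere. Along it, lower semicontinuity and the lower bound give $\int(f(\cdot,u)-f(\cdot,u_k))_+\,d\mu\to0$. Since $F(u_k)\to F(u)$, we get $f(\cdot,u_k)\to f(\cdot,u)$ in $L_1$. After one more extraction, dominated convergence applies to the third coordinate. Hence $J$ is a homeomorphism. □

Our last result includes the boundary of the range for a classical vector-valued map. It strengthens the openness theorem of [15].

**Corollary 3.8.** *Let $\nu,\nu'$ be nonzero atomless $\mathbb R^m$-valued measures, regarded as maps on the metric measure algebras of $|\nu|$ and $|\nu'|$. If these algebras are separable, then $\nu$ and $\nu'$ are conjugate if and only if they have the same range.*

**Proof.** Only sufficiency needs proof. Let $K$ be the common range, $\mu:=|\nu|$ and $h:=d\nu/d\mu$, so that $|h|=1$. Then $\nu$ is a continuous integral map on the closed decomposable set of characteristic functions. We claim that
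$$p_k\in K,\quad\nu(A_k)-p_k\to0\quad\Longrightarrow\quad\operatorname{dist}\big(A_k,\nu^{-1}(p_k)\big)\to0.\tag{3.7}$$

Put $g_k:=(1-2\chi_{A_k})h$, so that $\nu(A_k\triangle C)=\nu(A_k)+\int_Cg_k\,d\mu$. By Lyapunov's theorem, there is a set $C_k$ of least measure with $\nu(A_k\triangle C_k)=p_k$. Let $\lambda_k$ be the image of $\mu|_{C_k}$ under $g_k$. These measures on the unit sphere are dominated by the sum of the images of $\mu$ under $h$ and $-h$.

If $\mu(C_k)\not\to0$, a subsequence of $(\lambda_k)$ therefore converges on bounded Borel functions to some $\lambda\ne0$ with $\int v\,d\lambda=0$. Let $V$ be the linear span of its support. Since $\int v\otimes v\,d\lambda$ is invertible on $V$, for large $k$ there are $c_k\in V$ with $c_k\to0$ and
$$\int_V\big(\tfrac12+\langle c_k,v\rangle\big)\,v\,d\lambda_k(v)=0.$$
Lyapunov's theorem then gives $C\subset C_k$ with $\mu(C)>0$ and $\int_Cg_k\,d\mu=0$. Removing $C$ contradicts the minimality of $C_k$. This proves (3.7).

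The fibre over $p$ is a singleton exactly when $p$ is an extreme point of $K$. Indeed, if $p$ is not extreme, two complementary $1/2$-mixtures are distinct points of the fibre. If $p$ is extreme and $\nu(A)=\nu(A')=p$, then (2.1) gives $\int_C(\chi_A-\chi_{A'})h\,d\mu=0$ for all $C$, so $A=A'$ up to a null set.

By (3.7), the diameter of the fibres is continuous. Hence the set $B$ of nonextreme points is open in $K$, and it satisfies (H1) for both measures. Proposition 3.1 gives a conjugacy over $B$. Extend it by matching the singleton fibres. By (3.7), the extension and its inverse are continuous at these fibres as well. □
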